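# Condition Number Gaps Between Rational and Algebraic Causal Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

An identifiable causal effect in a discrete graphical model can be written as a rational function of the observed probabilities, often in many ways. Gordon, Kumar, Schulman and Srivastava showed that such expressions can differ in condition number, and asked how to choose the best one. We show that, in the worst case over positive inputs, every rational choice can be far from the best. We construct a graph with $n$ binary observed vertices and confounded components of size three in which the effect is the largest eigenvalue of a matrix built from observed probabilities. This eigenvalue has condition number at most $7$, whereas every rational expression for the effect, of any size, has worst-case condition number at least $n/9$. With large confounded components, the ratio grows to $2^{\Omega(n)}$. For two-layer graphs we also determine the optimal rational and unrestricted condition numbers within a factor of two. They are given by the chromatic and fractional chromatic numbers of an associated graph.

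## 1 INTRODUCTION

A causal graph records which variables may influence one another, and sometimes this is enough to predict the result of an intervention from observations [Pearl, 1995]. The **ID** algorithm finds a formula for the prediction whenever there is one [Shpitser and Pearl, 2006, Huang and Valtorta, 2008]. Its output uses only sums, products and quotients. For the purpose of obtaining a correct formula, then, nothing beyond rational functions is ever needed.

A formula that will be applied to inexact data should also be stable. Schulman and Srivastava [2016] measured stability by the *condition number*, the factor by which small relative errors can grow, and found an $n$-vertex example where it is $\Omega(\exp(n^{0.49}))$. Gordon et al. [2021, Theorem 4] proved that the output of **ID** has condition number at most $n\exp(O(c\log c))$ when all confounded components have at most $c$ vertices.

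Gordon et al. also observed that two expressions may agree on all distributions allowed by the graph and yet respond differently to errors. In their example, the condition numbers at the uniform distribution are $\Theta(\sqrt n)$ and at most $2$. This led them to ask for a notion of the best expression for an instance. How much can be gained by choosing well, and do rational functions still suffice?

**Our Contribution** We prove lower bounds that hold for all rational expressions at once, and show that non-rational expressions can beat them. Theorem 2 gives an instance with $c=3$ on which no rational expression removes the factor $n$ from the above bound, although an eigenvalue formula does. Theorem 3 amplifies this to an exponential ratio when $c$ is unrestricted. Theorem 4 determines the optimum for a class of graphs that contains the example of Gordon et al.

The obstruction is integrality. When its inputs have very different orders of magnitude, a rational function behaves like a monomial with integer exponents. Stable identification can require fractional exponents.

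**Related Work** The closest results are those just described. They bound the condition numbers of particular expressions, and we know of no earlier separation between rational and non-rational identification. Bellot [2026] studies instability in total variation distance. Kuroki and Pearl [2014] use eigenvalues to identify effects from proxy variables under additional assumptions. Here they are used for effects that **ID** already identifies.

Several of our ingredients come from elsewhere. Passing to dominant monomials is the basic method of tropical geometry [Maclagan and Sturmfels, 2015]. Our graph is assembled from pieces resembling the "napkin" graph [Pearl and Mackenzie, 2018]. The leading eigenvector of a product of matrices around a cycle appears in the analysis of belief propagation by Weiss [2000]. Parity constraints that have real solutions but no integer ones are familiar from the study of contextuality [Abramsky et al., 2015].

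**Notation and Terminology** A *causal graph* is a DAG with observed vertices and parentless latent vertices. Our observed vertices are binary. Latent vertices may have any finite range and any number of children. The *confounded components*, or *C-components*, are the classes of observed vertices connected through common latent parents.

A *model* gives each vertex a conditional distribution, or *kernel*, given its parents. The intervention $\mathbf{do}(X=x)$ replaces the kernels of $X$ by the constant $x$. An *instance* is a graph together with a query $\psi=P(Y=y\mid\mathbf{do}(X=x))$.

We write $\Omega$ for the set of observed configurations and $\Delta$ for the strictly positive distributions on $\Omega$. The members of $\Delta$ that arise from models form the set $\mathcal M$. For $u\in\mathbb R^\Omega$ and $E\subseteq\Omega$, put $u(E)=\sum_{\omega\in E}u_\omega$. Finally, $[m]=\{1,\dots,m\}$, and $|x|$ is the number of ones in a bit vector $x$.

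### 1.1 DESCRIPTION OF RESULTS

For a continuously differentiable $f:\Delta\to(0,\infty)$, the condition number at $P$ is given by [Gordon et al., 2021, Lemma 9]

$$\kappa(f,P)=\max\Big\{\tfrac{d}{d\varepsilon}\log f\big(P\cdot(1+\varepsilon\sigma)\big)\big|_{\varepsilon=0}\;:\;\|\sigma\|_\infty\le1,\ \mathbb E_P\,\sigma=0\Big\}.\tag{1}$$

Let $\kappa(f)$ and $\kappa(f,\mathcal M)$ be its suprema over $\Delta$ and over $\mathcal M$. For a vector-valued function, take the maximum over coordinates.

We use the standard rules [Gordon et al., 2021, Lemma 3]. A marginal probability has condition number at most $1$. Bounds add under products and quotients, combine by maximum under sums, and multiply under composition.

**Definition 1 (Identifiers).** An *identifier* is a continuously differentiable $f:\Delta\to(0,\infty)$ such that $f(P)=\psi$ in every model whose observed distribution $P$ is positive. It is *rational* if it is a ratio of real polynomials.

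It is *probabilistic* if it is computed from the entries of $P$ by a circuit of products, quotients and sums, in which each sum $F_0+F_1$ is a use of the law of total probability. This means that, in every model with positive $P$,

$$F_0/F_1=P(E_0\mid\mathbf{do}(z))\,/\,P(E_1\mid\mathbf{do}(z))$$

for a fixed, possibly empty, intervention $z$ and fixed disjoint nonempty events $E_0,E_1$ on the other observed vertices.

Probabilistic identifiers are rational. They include the output of **ID**, and every formula obtained by recursively expanding the query using the do-calculus, the product rule, conditioning and marginalization.

**Theorem 2.** *For every $m\ge1$ there is an identifiable instance with $n=9m$ observed vertices and C-components of size $3$ such that:*

1. *some algebraic identifier $f$ has $\kappa(f)\le7$;*
2. *every rational identifier has $\kappa(f)\ge m$, and every probabilistic identifier has $\kappa(f,\mathcal M)\ge m$.*

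By the upper bound of Gordon et al., the output of **ID** has condition number $O(n)$ here. It is therefore optimal up to a constant among rational expressions, and still loses a factor $\Omega(n)$. Larger components allow a larger loss.

**Theorem 3.** *For all $m,s\ge1$ there is an identifiable instance with $n\le10ms$ observed vertices, and with no restriction on its C-components, such that:*

1. *some algebraic identifier $f$ has $\kappa(f)\le15^s$;*
2. *every rational identifier has $\kappa(f)\ge m^s$, and every probabilistic identifier has $\kappa(f,\mathcal M)\ge m^s$.*

With $m=30$, the ratio of these bounds is at least $2^{n/300}$. With $m=2^s$, the upper bound is polynomial in $n$ and the lower bound is $n^{\Omega(\log n)}$.

**The Best Expression in Two-Layer Graphs** Call an instance *two-layer* if its observed vertices split into treatments $X$ and outcomes $Y$, all edges between observed vertices go from $X$ to $Y$, and $\psi=P(Y=\mathbf 1\mid\mathbf{do}(X=\mathbf 1))$. Latent vertices may be placed arbitrarily.

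Let $D_1,\dots,D_m$ be the C-components that remain after deleting $X$. Let $\mathrm{pa}(j)$ be the set of treatments with a child in $D_j$, and $\mathrm{sib}(j)$ the set of treatments sharing a latent parent with a vertex of $D_j$. The *conflict graph* $H$ on $[m]$ joins $j$ and $k$ if $\mathrm{pa}(j)$ meets $\mathrm{sib}(k)$ or $\mathrm{pa}(k)$ meets $\mathrm{sib}(j)$. Write $\chi$ and $\chi^*$ for its chromatic and fractional chromatic numbers.

**Theorem 4.** *Consider a two-layer instance with $\mathrm{pa}(j)\cap\mathrm{sib}(j)=\varnothing$ for all $j$. If some treatment belongs to every $\mathrm{pa}(j)$, the minimum condition numbers are exactly as follows.*

| Identifiers | $\min\kappa(f)$ | $\min\kappa(f,\mathcal M)$ |
|---|---|---|
| probabilistic | $2\chi$ | $2\chi$ |
| rational | $2\chi$ | $2\chi^*$ |
| all | $2\chi^*$ | $2\chi^*$ |

*Without such a treatment, each infimum lies between half the stated value and the stated value.*

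**Corollary 5.** *For every $\varepsilon>0$, each of these optima is NP-hard to approximate within a factor $n^{1-\varepsilon}$, even for two-layer instances with C-components of size at most $2$.*

**Remark 6.** These are worst-case bounds, and their proofs use distributions with very small entries. For a general rational identifier the bad input may lie outside $\mathcal M$. The middle row of the table shows that this can be unavoidable. For probabilistic identifiers the bad inputs lie in $\mathcal M$ itself.

## 2 INTEGER CERTIFICATES FOR RATIONAL IDENTIFIERS

All our lower bounds use models whose kernels are powers of a small number $t$.

**Definition 7 (Cost model).** Let $\theta$ range over a nonempty open set $O\subseteq\mathbb R^d$. A *cost model* assigns a cost to each value of each vertex, for each configuration of its parents. A cost is either $\infty$ or an affine function of $\theta$ that is nonnegative on $O$. For each parent configuration, some value must have cost $0$.

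The cost of a configuration of all vertices is the sum of their costs. Let $\ell_\omega$ be the least cost of a configuration extending $\omega\in\Omega$. Let $\ell_\psi$ be the least cost of a configuration with $X=x$ and $Y=y$, omitting the costs of $X$. We require all $\ell_\omega$ and $\ell_\psi$ to be finite and affine on $O$.

Taking each kernel proportional to $t^{\mathrm{cost}}$ gives a model with observed distribution $P_t\in\mathcal M$. For fixed $\theta$, as $t\downarrow0$,

$$P_t(\omega)=\Theta(t^{\ell_\omega}),\qquad\psi=\Theta(t^{\ell_\psi}).\tag{2}$$

A nonnegative affine function on $O$ that vanishes somewhere vanishes identically. Hence the cheapest configurations do not depend on $\theta$, and each $\ell_\omega$ is either zero or positive throughout $O$. In the latter case we call $\omega$ *rare*.

A *certificate* is a vector $u\in\mathbb Z^\Omega$ satisfying

$$\sum_\omega u_\omega\nabla_\theta\ell_\omega=\nabla_\theta\ell_\psi.$$

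Its *weight* is the sum of $|u_\omega|$ over rare $\omega$.

**Lemma 8.** *Suppose that every certificate of some cost model has weight at least $K$. Then $\kappa(f)\ge K$ for every rational identifier, and $\kappa(f,\mathcal M)\ge K$ for every probabilistic identifier.*

*Proof.* Extend $f$ to the positive orthant by $f(p)=f(p/\sum_\omega p_\omega)$, and put $\mu_\omega=\partial\log f/\partial\log p_\omega$. Then $\sum_\omega\mu_\omega=0$. For $T\subseteq\Omega$, subtract from $\mathrm{sign}(\mu)\mathbb I_T$ its mean under $P$. The result has sup norm at most $1+P(T)$, so (1) gives

$$\sum_{\omega\in T}|\mu_\omega(P)|\le(1+P(T))\,\kappa(f,P).\tag{3}$$

*Rational identifiers.* We may assume $\kappa(f)<\infty$. Integrating (3) with $T=\Omega$ gives

$$|\log f(p)-\log f(p')|\le2\kappa(f)\,\|\log p-\log p'\|_\infty.\tag{4}$$

Write the extended $f$ as a ratio of polynomials. For $\xi\in\mathbb R^\Omega$ outside finitely many hyperplanes, each of the two polynomials has a single dominant monomial at $p=(t^{\xi_\omega})_\omega$ as $t\downarrow0$. Let $u$ be the exponent vector of the dominant monomial of the numerator minus that of the denominator. Then

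$$\mu(p)\to u,\qquad\log f(p)/\log t\to\langle u,\xi\rangle.$$

The vector $u$ is integral and belongs to a finite set depending only on $f$.

Fix $\theta$, and take such a $\xi$ close to $\ell(\theta)=(\ell_\omega(\theta))_\omega$. The rare configurations carry a vanishing share of the mass of $p$. By (3), $u$ has weight at most $\kappa(f)$. Applying (4) to $p$ and $P_t$, and using (2), we get

$$|\ell_\psi(\theta)-\langle u,\xi\rangle|\le2\kappa(f)\,\|\ell(\theta)-\xi\|_\infty.$$

Let $\xi\to\ell(\theta)$ along a sequence on which $u$ is constant. This gives $\ell_\psi(\theta)=\langle u,\ell(\theta)\rangle$.

Thus every $\theta\in O$ satisfies one of finitely many affine equations, each given by a vector of weight at most $\kappa(f)$. Finitely many hyperplanes cannot cover $O$, so one of these equations holds identically. Its vector $u$ is a certificate, and so $\kappa(f)\ge K$.

*Probabilistic identifiers.* We first remove ties. For each vertex and parent configuration, keep one value at cost $0$, and add a new parameter in $(0,\varepsilon)$ to the cost of every other value. Restrict $\theta$ to a ball with closure in $O$. Take $\varepsilon$ so small that the new cheapest configurations are among the old ones.

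Consider two distinct finite-cost configurations under the same intervention. At the first vertex in topological order where they differ, one of them uses a new parameter that the other does not. Their costs are therefore different affine functions. Restrict all parameters to a ball on which no two such costs are equal.

The result is a cost model. Its certificates are certificates of the original model, and rare configurations remain rare. So its certificates also have weight at least $K$, and we work in this model.

Disjoint events now have different least costs. At each sum gate, one operand therefore dominates the other at $P_t$ as $t\downarrow0$, and which one does not depend on $\theta$. By induction, each gate $F$ has an integer vector $u$, independent of $\theta$, with

$$F(P_t)\sim\prod_\omega P_t(\omega)^{u_\omega},\qquad\frac{\partial\log F}{\partial\log p_\omega}(P_t)\to u_\omega.$$

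Indeed, products and quotients add and subtract these vectors, and a sum inherits the vector of its dominant operand.

By (2), the vector $u$ of the output gate is a certificate. Normalizing the input changes the $\omega$th logarithmic derivative by $O(P_t(\omega))$, so $\mu_\omega(P_t)\to u_\omega$ for rare $\omega$. Now (3) bounds the weight of $u$ by $\kappa(f,\mathcal M)$. □

## 3 A CAUSAL EFFECT THAT IS AN EIGENVALUE

In this section we prove Theorem 2. Divide $[3m]$ into the *triples* $\{3k-2,3k-1,3k\}$, $k\in[m]$. Let $i^+$ be the cyclic successor of $i$ within its triple. Let $A,B,C$ be the sets of first, second and third members of the triples.

The graph $G_1$ has observed vertices $W_i,X_i,Z_i$ and latent vertices $U_i,U_i'$, for $i\in[3m]$. Its edges are

$$X_i\leftarrow U_i\to W_i\leftarrow U_i'\to Z_i,\qquad W_{i^+}\to X_i,$$

together with $X_j\to Z_i$ for all $i,j$, and $Z_j\to Z_i$ for $j<i$. Its C-components are the sets $\{W_i,X_i,Z_i\}$. The query is $\psi=P(Z=\mathbf 1\mid\mathbf{do}(X=\mathbf 1))$.

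For use in Section 4, we let $G_1$ be an induced subgraph of a larger causal graph, whose other observed vertices form a set $V'$. We allow three kinds of edges between $G_1$ and the rest:

- from an $X_i$ or a $Z_i$ to $V'$;
- from $V'$ to a $Z_i$;
- from an outside latent vertex to a $W_i$ with $i\in A$.

Write $a,b,c$ for values of $W_A,W_B,W_C$. Fix a value $r$ of $V'$, and put

$$J(a,b,c)=P(a,b,c,\,X=\mathbf 1,\,Z=\mathbf 1,\,V'=r).$$

Define a positive $2^m\times2^m$ matrix by

$$M_r(a,a')=\sum_{b,c}\frac{J(a,b,c)\,J(a',\mathbf 0,c)}{J(a,\mathbf 0,c)}\cdot\frac{P(a,b,c)}{P(X_A=\mathbf 1,b)\,P(X_B=\mathbf 1,c)\,P(X_C=\mathbf 1,a)}.\tag{5}$$

Let $\Lambda(r)$ be its largest eigenvalue.

**Lemma 9.** *The function $\Lambda(r)$ is smooth on $\Delta$ and has condition number at most $7$. In every model with positive $P$,*

$$\Lambda(r)=\zeta(r)\,P(V'=r\mid\mathbf{do}(X=\mathbf 1,Z=\mathbf 1)),$$

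*where $\zeta(r)=\prod_i\zeta_i$ and $\zeta_i=\mathbb E_{U_i'}\,P(Z_i=1\mid U_i',X=\mathbf 1,Z_{<i}=\mathbf 1,r)$ is the average of the kernel of $Z_i$.*

*Proof.* By the Perron–Frobenius theorem, the spectral radius of a positive matrix is a simple eigenvalue, so it depends smoothly on the entries. It is increasing in the entries and homogeneous of degree one. A relative error of $\varepsilon$ in the entries therefore causes a relative error of at most $\varepsilon$ in it. Each summand of (5) is a product or quotient of seven marginals, which gives the bound $7$.

Now fix a model, and let $h$ range over values of the outside latent vertices. Let $\pi(h)$ be $P(h)$ times the product of the kernels of $V'$, evaluated at $h$, $r$ and $X=Z=\mathbf 1$. Then

$$\sum_h\pi(h)=P(V'=r\mid\mathbf{do}(X=\mathbf 1,Z=\mathbf 1)).$$

Multiply the three kernels with index $i$ and average, to get

$$q_i=\mathbb E_{U_i,U_i'}\big[P(w_i\mid U_i,U_i',h)\,P(X_i=1\mid U_i,w_{i^+})\,P(Z_i=1\mid U_i',X=\mathbf 1,Z_{<i}=\mathbf 1,r)\big].$$

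This depends on $h$ only if $i\in A$. Hence $J(a,b,c)=Q_A(a,b)\,Q_B(b,c)\,Q_C(c,a)$, where

$$Q_A=\sum_h\pi(h)\prod_{i\in A}q_i,\qquad Q_B=\prod_{i\in B}q_i,\qquad Q_C=\prod_{i\in C}q_i.$$

Since $U_i$ and $U_i'$ are independent,

$$\sum_{w_i}q_i=\zeta_i\;\mathbb E_{U_i}P(X_i=1\mid U_i,w_{i^+}).$$

The variables $U_i$ with $i\in A$ are independent of $W_B$. The product of the last factor over $i\in A$ is thus $N_A(b):=P(X_A=\mathbf 1\mid b)$. It follows that every column of the matrix $T_A(a,b)=Q_A(a,b)/N_A(b)$ sums to $\sum_h\pi(h)\prod_{i\in A}\zeta_i$.

Define $N_B(c),T_B(b,c)$ and $N_C(a),T_C(c,a)$ in the same way. The column sums of $T_B$ and $T_C$ are $\prod_{i\in B}\zeta_i$ and $\prod_{i\in C}\zeta_i$. The positive matrix $T_AT_BT_C$ therefore has all column sums equal to $\zeta(r)\sum_h\pi(h)$, and this is its largest eigenvalue.

Finally, $W_A,W_B,W_C$ are independent, because their parent sets are disjoint and entirely latent. So the second fraction in (5) equals $1/(N_A(b)N_B(c)N_C(a))$. Substituting the factorization of $J$ gives

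$$M_r(a,a')=(T_AT_BT_C)(a,a')\cdot\frac{Q_A(a',\mathbf 0)\,N_C(a')}{Q_A(a,\mathbf 0)\,N_C(a)}.$$

Thus $M_r$ is similar to $T_AT_BT_C$. □

For $G_1$ alone, $V'$ is empty and $\Lambda=\zeta=\psi$. This proves part 1 of Theorem 2. The argument works for all finite alphabets, so the effect is identifiable in the usual sense and **ID** succeeds on it.

### 3.1 THE LOWER BOUND

Consider the following cost model, with parameters $\beta_i\in(0,1)$.

- The latent vertices are bits, and both values have cost $0$.
- The value $W_i=U_i\oplus U_i'$ has cost $0$, and the other value has cost $\infty$.
- The value $X_i=0$ has cost $0$. The value $X_i=1$ has cost $1$ if $U_i=W_{i^+}$, and $\infty$ otherwise.
- The value $Z_i=0$ has cost $0$. The value $Z_i=1$ has cost $1-\beta_i$ if $U_i'=1$, $X=\mathbf 1$ and $Z_{<i}=\mathbf 1$, and cost $1$ otherwise.

Every $\omega=(w,x,z)$ has a finite-cost extension with $U_i=w_{i^+}$ and $U_i'=w_i\oplus w_{i^+}$. When $x=\mathbf 1$ this is the only one. Let $L(\omega)$ be the length of the initial run of ones in $z$ if $x=\mathbf 1$, and let $L(\omega)=0$ otherwise. Put

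$$E_i=\{\omega:L(\omega)\ge i,\ w_i\oplus w_{i^+}=1\}.$$

Then

$$\ell_\omega=|x|+|z|-\sum_{i:\,\omega\in E_i}\beta_i,\qquad\ell_\psi=3m-\sum_i\beta_i.\tag{6}$$

So every certificate satisfies $u(E_i)=1$ for all $i$.

Let $e_k(\omega)$ be the number of indices $i$ in the $k$th triple with $\omega\in E_i$. If $L(\omega)\le3k-3$, then $e_k(\omega)=0$. If $L(\omega)\ge3k$, then $e_k(\omega)$ is even, because the three bits $w_i\oplus w_{i^+}$ sum to zero modulo $2$. Hence $e_k(\omega)$ can be odd only if $L(\omega)\in\{3k-2,3k-1\}$, which holds for at most one $k$.

Give $\omega$ the *label* $\lambda(\omega)=k$ if $e_k(\omega)$ is odd, and the label $0$ if there is no such $k$. For every certificate $u$ and every $k\in[m]$,

$$u(\{\lambda=k\})\equiv\sum_\omega u_\omega e_k(\omega)=3\equiv1\pmod2.\tag{7}$$

Thus $u$ has a nonzero entry with each of the $m$ nonzero labels. These entries have $x=\mathbf 1$, so they are rare. Every certificate has weight at least $m$, and Lemma 8 completes the proof of Theorem 2. □

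## 4 AMPLIFYING THE GAP

We prove Theorem 3 by nesting copies of $G_1$. Each new copy reads the labels of the earlier ones, so that every class on which a certificate is odd gives rise to $m$ such classes.

The graph $G_s$ has $s-1$ blocks of *context* vertices, which are observed but have no observed parents. To form $G_{s+1}$, add a fresh copy of $G_1$, a latent vertex $N$, and a block $\Gamma$ of $\lceil\log_2(m+1)\rceil$ context vertices. We read $\Gamma$ as a nonnegative integer. In this section $W,X,Z$ refer to the fresh copy. Add edges

- from $N$ and every latent vertex of $G_s$ to every vertex of $\Gamma$ and of $W_A$;
- from every context vertex, old or new, to every $Z_i$;
- from every $X_i$ and $Z_i$ to every observed non-context vertex of $G_s$.

The query keeps its outcome, and adds $X=Z=\mathbf 1$ to its intervention. The graph $G_s$ has at most $10ms$ observed vertices. Write $r$ for an observed configuration of $G_s$, and $\gamma(r)$ for its context part.

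**The Upper Bound** Lemma 9 applies to the fresh copy and gives eigenvalues $\Lambda(g,r)$, where $g$ is a value of $\Gamma$. Define

$$P^\circ(r)=\sum_gP(\gamma(r),g)\,\frac{\Lambda(g,r)}{\sum_{r':\,\gamma(r')=\gamma(r)}\Lambda(g,r')}.$$

For every $P\in\Delta$ this is a positive distribution. The map $P\mapsto P^\circ$ has condition number at most $1+7+7=15$.

In a model, the factor $\zeta$ depends only on $(\gamma(r),g)$, so it cancels. Interventions on $X$ and $Z$ do not change the distribution of the context vertices. Therefore

$$P^\circ(r)=P(r\mid\mathbf{do}(X=\mathbf 1,Z=\mathbf 1)).$$

This is the observed distribution of the model on $G_s$ obtained by fixing $X=Z=\mathbf 1$ in the old kernels, and that model has the same effect $\psi$. If $f_s$ is an identifier for $G_s$, then $f_{s+1}(P)=f_s(P^\circ)$ is one for $G_{s+1}$. Hence $\kappa(f_s)\le7\cdot15^{s-1}$, which proves part 1. Again the argument works for all finite alphabets.

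**The Lower Bound** The induction uses the following statement.

**Lemma 10.** *There are a cost model on $G_s$ and labels $\lambda(r)\in\{0,\dots,m\}$ with these properties.*

1. *Each context value $\gamma$ has a configuration $r_\gamma$, with context $\gamma$ and label $0$, such that $\ell_r\ge\ell_{r_\gamma}+\mathbb I[\lambda(r)\ne0]$ whenever $\gamma(r)=\gamma$.*
2. *For every certificate $u$, every $\gamma\in[m]^{s-1}$ and every $k\in[m]$, the integer $u(\{r:\gamma(r)=\gamma,\ \lambda(r)=k\})$ is odd.*

*Proof.* For $s=1$, use (6) and (7), with $r_\gamma$ the all-zero configuration. Suppose the lemma holds for $s$.

*Preparation.* We may assume that the observed vertices of $G_s$ are deterministic functions of their parents. To arrange this, store in a latent parent of each vertex a table of responses, one for each parent configuration, and charge the sum of their costs. Unused entries can be filled at cost $0$, so no $\ell_r$ or $\ell_\psi$ changes. The old latent vertices now determine an old observed configuration $r^*$, and the least cost of making $r^*=r$ is $\ell_r$.

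*The new cost model.* Introduce parameters $\eta_{\gamma,k}$ and $\beta_{i,\gamma,g}$, all in $(0,1/(3m+1))$. Call a configuration *active* if $X=Z=\mathbf 1$.

- Old latent and context vertices behave as before. The other old vertices behave as before in active configurations, and otherwise take either value at cost $0$.
- The vertex $N$ is a table with one entry for each old context $\gamma$ and each $k\in\{0,\dots,m\}$. This entry is a value of $\Gamma$, and costs $0$ if it equals $k$ and $\eta_{\gamma,k}$ otherwise. We set $\Gamma=N(\gamma(r^*),\lambda(r^*))$.
- The bit $S=\mathbb I[\Gamma=\lambda(r^*)]$ is a function of $N$ and the old latent vertices. We may therefore set $W_i=U_i\oplus U_i'\oplus S$ for $i\in A$.
- The rest of the fresh copy is as in Section 3.1, with $\beta_{i,\gamma,g}$ in place of $\beta_i$ when the context is $(\gamma,g)$.

Take $\omega=(w,x,z,g,r)$, and let $\gamma=\gamma(r)$. Put $\hat r=r$ if $\omega$ is active, and $\hat r=r_\gamma$ otherwise. Define

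$$S(\omega)=\mathbb I[g=\lambda(\hat r)],\qquad E_i=\{\omega:L(\omega)\ge i,\ w_i\oplus w_{i^+}\oplus S(\omega)\mathbb I[i\in A]=1\}.$$

We claim that the new least costs are

$$\ell'_\omega=\ell_{\hat r}+(1-S(\omega))\,\eta_{\gamma,\lambda(\hat r)}+|x|+|z|-\sum_{i:\,\omega\in E_i}\beta_{i,\gamma,g},\qquad\ell'_\psi=\ell_\psi.\tag{8}$$

For a given $r^*$ compatible with $\omega$, the least cost is the first expression with $r^*$ in place of $\hat r$. If $\omega$ is active, then $r^*=r$ is forced. Otherwise $r^*$ may be any configuration with context $\gamma$. Among those with label $0$ only the term $\ell_{r^*}$ varies, so $r_\gamma$ is best. A nonzero label adds at least $1$ to that term, by property 1, and saves less than $1$ in the at most $3m+1$ terms involving $\eta$ and $\beta$. This proves the formula for $\ell'_\omega$.

Under the intervention, the old vertices behave as before and the remaining new vertices can be filled at cost $0$. This proves the formula for $\ell'_\psi$.

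Define $e_k$ from the sets $E_i$ as before. Set $\lambda'(\omega)=k$ if $L(\omega)\in\{3k-2,3k-1\}$ and $e_k(\omega)$ is odd. Set $\lambda'(\omega)=0$ if there is no such $k$.

*Property 1.* In context $(\gamma,g)$, choose $(\mathbf 0,\mathbf 0,\mathbf 0,g,r_\gamma)$. Its cost $\ell_0$ is less than $\ell_{r_\gamma}+1$. A configuration in this context with $x\ne\mathbf 1$ has label $0$ and cost $\ell_0+|x|+|z|$. One with $x=\mathbf 1$ has cost at least $\ell_{r_\gamma}+3m\ge\ell_0+1$.

*Property 2.* Let $u$ be a new certificate, and fix $\gamma\in[m]^{s-1}$ and $g,k\in[m]$. Comparing coefficients of the old parameters in (8) shows that $v_r=u(\{\omega:\hat r=r\})$ is an old certificate. By induction, $u$ has odd sum on the set

$$\{\omega:\gamma(\hat r)=\gamma,\ \lambda(\hat r)=g\}.$$

The coefficient of $\eta_{\gamma,g}$ shows that $u$ sums to zero on the part of this set with $\Gamma\ne g$.

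Let $T$ be the set of configurations with context $(\gamma,g)$, and let $T_1=\{\omega\in T:S(\omega)=1\}$. We have just shown that $u(T_1)$ is odd. Every member of $T_1$ is active, because $\lambda(r_\gamma)=0\ne g$.

For $\omega\in T$ we have

$$e_k(\omega)\equiv\mathbb I[\omega\in T_1]+\mathbb I[\lambda'(\omega)=k]\pmod2.\tag{9}$$

Indeed, if $L(\omega)\ge3k$, then summing around the triple gives $e_k(\omega)\equiv S(\omega)$, and $\lambda'(\omega)\ne k$. If $L(\omega)<3k$, then $\omega$ is inactive and so lies outside $T_1$, and (9) follows from the definition of $\lambda'$.

The coefficient of $\beta_{i,\gamma,g}$ gives $u(E_i\cap T)=0$ for all $i$. Thus $\sum_{\omega\in T}u_\omega e_k(\omega)=0$. By (9), $u(T\cap\{\lambda'=k\})$ has the same parity as $u(T_1)$, so it is odd. □

The $m^s$ sets in property 2 are disjoint, and by property 1 they consist of rare configurations. Every certificate therefore has weight at least $m^s$. Lemma 8 completes the proof of Theorem 3. □

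## 5 TIGHT BOUNDS FOR TWO-LAYER GRAPHS

*Proof of Theorem 4.* We begin with the upper bounds. For a nonempty independent set $I$ of $H$, let $p_I$ be the conditional probability that all vertices of $\bigcup_{j\in I}D_j$ equal $1$, given that all vertices of $\bigcup_{j\in I}\mathrm{pa}(j)$ equal $1$. Then $\kappa(p_I)\le2$. These two sets of vertices have no common latent parent, and neither do different $D_j$. Hence, on $\mathcal M$,

$$p_I=\prod_{j\in I}p_{\{j\}},\qquad\psi=\prod_{j\in[m]}p_{\{j\}}.$$

Multiplying $p_I$ over the classes of an optimal coloring gives a probabilistic identifier with $\kappa(f)\le2\chi$.

Next take an optimal fractional coloring, with weights $\tau_I\ge0$ satisfying $\sum_{I\ni j}\tau_I=1$ and $\sum_I\tau_I=\chi^*$. The identifier $\prod_Ip_I^{\tau_I}$ has $\kappa(f)\le2\chi^*$. The positive rational function

$$\prod_jp_{\{j\}}\cdot\prod_I\Big(1-\tau_I+\tau_I\frac{p_I}{\prod_{j\in I}p_{\{j\}}}\Big)$$

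has the same value and gradient at every point of $\mathcal M$. It is therefore a rational identifier with $\kappa(f,\mathcal M)\le2\chi^*$.

For the lower bounds we use a cost model with parameters $\alpha_a,\beta_j\in(0,1)$. For each treatment and outcome with a common latent parent, store in that parent a *link bit*, with both values free. For each $D_j$, choose a spanning tree whose edges join vertices with a common latent parent. For each tree edge, store in that parent a *tree bit*, whose value $1$ costs $\beta_j$.

The value $0$ is free for every bit and every observed vertex. The value $1$ of treatment $a$ costs $\alpha_a$ if all its link bits are $1$, and $\infty$ otherwise. The value $1$ of an outcome in $D_j$ costs $1-\beta_j$ if its observed parents and tree bits are all $1$ and its link bits are all $0$. Otherwise it costs $1$.

A proper subset of $D_j$ touches at least as many tree edges as it has vertices, so discounting it gains nothing. Discounting all of $D_j$ gains $\beta_j$. This is possible exactly for those $j$ in

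$$I(\omega)=\{j:\omega\text{ is }1\text{ on }D_j\cup\mathrm{pa}(j)\text{ and }0\text{ on }\mathrm{sib}(j)\}.$$

It is possible for all of them at once, by giving each link bit the value of its treatment. Thus, for $\omega=(x,y)$,

$$\ell_\omega=\sum_a\alpha_ax_a+|y|-\sum_{j\in I(\omega)}\beta_j,\qquad\ell_\psi=|Y|-\sum_j\beta_j.$$

Each $I(\omega)$ is independent in $H$, and every $\omega\ne\mathbf 0$ is rare.

A certificate satisfies $u(\{\omega:j\in I(\omega)\})=1$ for each $j$. The nonempty sets $I(\omega)$ with $u_\omega>0$ therefore cover $H$, so there are at least $\chi$ of them.

If a treatment $a$ lies in every $\mathrm{pa}(j)$, all these configurations have $x_a=1$. The coefficient of $\alpha_a$ gives $u(\{x_a=1\})=0$, so the negative entries contribute at least another $\chi$ to the weight. Lemma 8 now gives the lower bounds involving $\chi$.

Finally, linear programming duality gives weights $\nu_j\ge0$ with total $\chi^*$ and with sum at most $1$ on each independent set. Let $\partial$ be the derivative that increases each $\beta_j$ at rate $\nu_j$. The cheapest configurations dominate each probability, and the normalizing constants of the kernels contribute $o(|\log t|)$ to its logarithmic derivative. Hence

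$$\partial\log P_t(\omega)=(\partial\ell_\omega+o(1))\log t,\qquad\partial\log\psi=(\partial\ell_\psi+o(1))\log t.$$

Here $|\partial\ell_\omega|\le1$ and $|\partial\ell_\psi|=\chi^*$. By (1), every identifier has $\kappa(f,\mathcal M)\ge\chi^*$. If $a$ is as above, also increase $\alpha_a$ at rate $1/2$. Then $|\partial\ell_\omega|\le1/2$ for all $\omega$, and the bound becomes $2\chi^*$. □

*Proof of Corollary 5.* Given a graph $H$ on $[m]$, take treatments $X_0,\dots,X_m$ and outcomes $Y_1,\dots,Y_m$. For $j\ge1$, give $X_j$ and $Y_j$ their own common latent parent. Add $X_0\to Y_j$ for all $j$, and $X_k\to Y_j$ whenever $j$ and $k$ are adjacent. This instance has $n=2m+1$, C-components of size at most $2$, and conflict graph $H$.

For every $\delta>0$, approximating $\chi$ within $m^{1-\delta}$ is NP-hard [Zuckerman, 2007]. Also, $\chi^*\le\chi\le(1+\ln m)\chi^*$ [Lovász, 1975]. Theorem 4 gives the claim on taking $\delta=\varepsilon/2$. □

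## 6 CONCLUSION

Rational expressions identify every identifiable effect, but they need not come close to the best worst-case condition number. The loss can be linear in $n$ with confounded components of size three, and exponential in general. A search for the best-conditioned expression must therefore allow operations such as roots and eigenvalues.

Two questions remain. In Theorem 3, a polynomial upper bound is paired only with a quasi-polynomial lower bound. Can an effect have a polynomially conditioned identifier while all its rational identifiers are exponentially ill conditioned? Second, the matrix (5) has size polynomial in the table of observed probabilities, but exponential in $n$. It would be useful to know whether comparable gains are possible with an expression that reads only polynomially many marginal probabilities.
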